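# Sharp Failure Thresholds for the Partially Labelled Stochastic Block Model with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha et al. (2020) gave a condition under which every learning algorithm fails on the Partially Labelled Stochastic Block Model with $n$ nodes and $K$ classes. It involves the connectivity matrix only through $D$, the largest divergence between a diagonal entry and another entry of its row. We find the best possible condition of this form, to first order, for $K\to\infty$, $K\le n$ and weakly assortative matrices with entries at most $1/2$. Suppose a fixed fraction $\theta<1$ of the labels is revealed correctly. Then a fixed accuracy $1-\delta\in(\theta,1)$ requires $nD\ge(8-o(1))\log K/(1+\theta+\delta)$, and exact recovery requires $nD\ge(8-o(1))\log(nK)$. We construct matrices on which polynomial-time algorithms come arbitrarily close to both constants. We also determine the threshold for every intermediate number of mistakes, using exhaustive search in part of that range.

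## 1 Introduction

Graph-based semi-supervised learning predicts the labels of nodes from a graph and a sample of possibly noisy labels. The Partially Labelled Stochastic Block Model (PLSBM) was used by [Yamaguchi and Hayashi, 2017] to explain Label Propagation, and by [Saha et al., 2020] to relate accuracy to graph structure, label volume and label quality. The only success or failure guarantee in the latter work that allows more than two classes is a failure theorem. It covers all weakly assortative connectivity matrices through a single divergence $D$, and it is used to cap accuracy at $1-\delta$ when $nD$ is below roughly $2(1-\delta)\log K$.

How far can this guarantee be improved? An answer needs a bound that holds for every matrix, together with a matrix that meets it. Sharp results for a given matrix with fixed $K$ are available for exact recovery [Abbe and Sandon, 2015], for $o(n)$ mistakes [Yun and Proutiere, 2016], and with side information [Saad and Nosratinia, 2018; Asadi et al., 2026]. Work on many classes has centred on the planted partition matrix [Banks et al., 2016; Chin et al., 2025]. The closest divergence-based theory we know is that of [Chen et al., 2016], who characterise exact recovery from pairwise differences over large alphabets up to constant factors, and leave partial recovery open. None of these results optimises over the matrix.

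We solve this optimisation problem for $K\to\infty$, $K\le n$ and entries at most $1/2$. Table 1 lists the thresholds.

- We prove a non-asymptotic bound on the accuracy of every algorithm, with the optimal leading constant (§4).
- We prove a necessary condition for partial and exact recovery (§5).
- We construct matrices that match these bounds for every target number of mistakes (§6). For any fixed accuracy below 100%, a constant number of rounds of communication between neighbours suffices.

| Target | [Saha et al., 2020] | Critical value of $nD$ (this work) | Attained by |
|---|---|---|---|
| Fixed accuracy $1-\delta\in(\theta,1)$ | Failure up to at most about $2(1-\delta)\log K$ | $\dfrac{8\log K}{1+\theta+\delta}$ | Constant number of rounds |
| Fewer than $s$ mistakes, $n/K\le s=o(n)$ | Conjecture, $K=2$ | $\max\left\{\dfrac{8\log K}{1+\theta},\ 4\left(\sqrt{\log K}+\sqrt{\log\frac ns}\right)^2\right\}$ | Exhaustive search |
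| Fewer than $s$ mistakes, $1\le s\le n/K$ | Conjecture, $K=2$ | $8\log(nK/s)$ | Polynomial time |
| Exact recovery | Necessary condition, $K=2$ | $8\log(nK)$ | Polynomial time |

Table 1: First-order thresholds under the assumptions of §3.1. Below the critical value, every algorithm fails on every admissible matrix. Above it, some algorithm succeeds on some admissible matrix.

## 2 Background

Logarithms are natural. We write $\mathrm{kl}(p\|q)$ for the Kullback–Leibler divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$, and "w.h.p." means with probability tending to 1.

### 2.1 The Model

**Definition 1 (PLSBM).** The labels $x_1,\dots,x_n$ are independent and uniform on $[K]$. Given the labels, the following variables are independent.

1. For $i<j$, the edge indicator $A_{ij}=A_{ji}$ is $\mathrm{Bern}(Q_{x_ix_j})$, where $Q$ is a symmetric matrix.
2. The observation $y_i$ is the blank $\bot$ with probability $1-\epsilon$, and is $x_i$ with probability $\theta:=\epsilon(1-\alpha)$. Otherwise it is uniform on $[K]\setminus\{x_i\}$.

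An estimator $\hat x$ sees $(A,y)$, knows the parameters and may be randomised. Its accuracy is the fraction of nodes with $\hat x_i=x_i$. Copying the observations gives expected accuracy at least $\theta$.

**Definition 2.** The matrix $Q$ is *admissible* if $0<Q_{kl}\le Q_{kk}\le1/2$ for all $k,l$. We put
$$D=\max_{k,l}\mathrm{kl}(Q_{kk}\|Q_{kl}).$$

The condition $Q_{kl}\le Q_{kk}$ is the weak assortativity of [Saha et al., 2020], and $D$ is their $D^{\rm Bern}_{\max}(Q)$. The bound $1/2$ is our addition.

### 2.2 The Known Failure Condition

Extending the two-class bound of [Ke and Honorio, 2018], Theorem 2 of [Saha et al., 2020] asserts failure at level $\delta$ when
$$(n-1)D\le2(1-\delta)\log K-2\epsilon\Big(\alpha(K-1)+\frac1{\alpha(K-1)}-2\Big)-\frac{2\log2}n.\tag{1}$$

**Discussion.** The right side is at most $2(1-\delta)\log K$. For fixed $\epsilon,\alpha>0$ it is negative once $K$ is large, so the condition is then empty. The Fano argument behind (1) bounds the probability that some label is wrong, although the result is used as a bound on accuracy. We bound accuracy directly and do not use (1).

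## 3 Preparation

### 3.1 Notion of Recovery

In asymptotic statements, $\epsilon,\alpha\in[0,1]$ and $\gamma>0$ are fixed, and
$$n\to\infty,\qquad K\to\infty,\qquad K\le n,\qquad 1/n\le\delta\le1-\theta-\gamma.\tag{2}$$
An estimator achieves *$\delta$-recovery* if w.h.p. it makes fewer than $\delta n$ mistakes. Exact recovery is the case $\delta=1/n$.

### 3.2 Outline of the Results

Put $R=\log K$ and $E=\log(1/\delta)$, and define
$$\Psi=\begin{cases}(\sqrt R+\sqrt E)^2,&E\le R,\\2(R+E),&E\ge R,\end{cases}\qquad\qquad C^*=\max\Big\{\frac{2R}{1+\theta+\delta},\ \Psi\Big\}.$$
Under (2) we have $R\le C^*=O(\log n)$.

**Theorem 1.** *Assume (2).*

*(a) If $\delta$-recovery is achievable on a sequence of admissible matrices, then $nD\ge(4-o(1))C^*$.*

*(b) For every fixed $\eta>0$, there are admissible matrices with $nD\le(4+\eta)C^*$ and expected degrees $O(\log^2n)$ on which $\delta$-recovery is achievable.*

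*(c) If $\delta$ is constant, or if $\delta\le1/K$, then (b) holds with a polynomial-time estimator. For constant $\delta$, it uses a constant number of rounds of communication between neighbours.*

Part (a) is proved in §4 and §5, one section for each term of $C^*$. Parts (b) and (c) are proved in §6.

The view of a block model as a code appears in [Abbe et al., 2016; Abbe and Sandon, 2015]. We will need the classical reliability function of a very noisy channel [Gallager, 1968]:
$$\Phi(C,R)=\begin{cases}(\sqrt C-\sqrt R)_+^2,&C\le4R,\\C/2-R,&C\ge4R.\end{cases}$$
It is homogeneous of degree one, nondecreasing in $C$ and nonincreasing in $R$, and $\Phi(\Psi,R)=E$.

### 3.3 Two Divergence Inequalities

Put $D'=\frac14D(1+\sqrt{2D})$. The first lemma gives a quadratic bound on divergences, however large the ratio between the edge probabilities.

**Lemma 1.** *Let $0<q\le p\le1/2$ and $\mathrm{kl}(p\|q)\le D$. Parametrise $[q,p]$ by*
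$$z(u)=\Big(\tfrac{1+u}2\sqrt p+\tfrac{1-u}2\sqrt q\Big)^2,\qquad u\in[-1,1].$$
*Then $\mathrm{kl}(z(u)\|z(v))\le D'(u-v)^2$. Also, the likelihood ratio of $\mathrm{Bern}(z(u))$ to $\mathrm{Bern}(z(0))$ is at most 4.*

*Proof.* We have $\mathrm{kl}(z\|z')=\int_{z'}^z\frac{z-t}{t(1-t)}dt$. Let $h(z,z')=\int_{z'}^z\frac{z-t}tdt$. On $[q,p]^2$ we have $h/(1-q)\le\mathrm{kl}\le h/(1-p)$. A change of variables gives
$$h(a^2,b^2)=4(a-b)^2\iint_{0\le s\le t\le1}\frac{1+t(a/b-1)}{1+s(a/b-1)}\,ds\,dt.$$
The integrand is nondecreasing in $a/b$, which is at most $\sqrt{p/q}$. Hence $h(z(u),z(v))\le\frac14(u-v)^2h(p,q)$. Pinsker's inequality gives $\frac{1-q}{1-p}\le1+2(p-q)\le1+\sqrt{2D}$, and the first claim follows. The second holds because $p/4\le z(0)\le1/2$. □

**Lemma 2.** *Let $P,P'$ be product measures whose likelihood ratio in each coordinate is at most $B$. Let $Z=\log(dP/dP')$ and $J=\mathrm{KL}(P\|P')$. For $0<\lambda\le1$,*
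$$\log\mathbb E_Pe^{\lambda Z}\le\lambda(1+\lambda)B^\lambda J,\qquad\mathrm{Var}_PZ=O_B(J).$$

*Proof.* It suffices to treat one coordinate. Let $\varphi(t)=t\log t-t+1$. Comparing second derivatives shows that, on $[0,B]$,
$$t^{1+\lambda}-1-(1+\lambda)(t-1)\le\lambda(1+\lambda)B^\lambda\varphi(t).$$
Also, $t\log^2t/\varphi(t)$ is bounded on $[0,B]$. Substitute the likelihood ratio for $t$ and integrate against $P'$. □

## 4 Failure of Recovery & the Limit on Accuracy

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $2\le K\le n$ and let $Q$ be admissible. If some estimator has expected accuracy at least $\theta+\rho$, where $\rho>0$, then*
$$nD\ge\frac{8\log K}{2-\rho}-\frac{c\sqrt{\log K}}\rho.$$

The idea is that the labels of a set of nodes must be learned from the pairs that meet that set. We apply this to the random set on which the estimator succeeds.

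*Proof.* We may assume that $K$ exceeds an absolute constant and that $nD\le8R$. Then $nD'=nD/4+O(1)$.

*Step 1: reference probabilities.* Order the classes by increasing $Q_{kk}$, and cut them into $M=\lceil R\rceil$ consecutive groups of size at most $2K/M$.

For groups $s<t$, let $p$ be the largest diagonal entry in group $s$. Let $q=Q_{kl}$, with $k\in s$ and $l\in t$, be the smallest entry of the block $s\times t$. All entries of the block lie in $[q,p]$. Since $p\le Q_{ll}$, we have $\mathrm{kl}(p\|q)\le D$. Put $r_{st}=r_{ts}=z(0)$. By Lemma 1, every entry of the block has divergence at most $D'$ from $r_{st}$.

For $s=t$, let $r_{ss}$ be the largest entry $Q_{aa}$ of $Q$. Since $\mathrm{kl}(z\|z')\ge(\sqrt z-\sqrt{z'})^2$ and $Q_{ak}\le Q_{kk}$,
$$\sqrt{Q_{aa}}-\sqrt{Q_{kl}}\le(\sqrt{Q_{aa}}-\sqrt{Q_{ak}})+(\sqrt{Q_{kk}}-\sqrt{Q_{kl}})\le2\sqrt D.$$
Bounding KL by $\chi^2$ gives $\mathrm{kl}(Q_{kl}\|r_{ss})\le32D$. In both cases the likelihood ratios are at most 4.

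*Step 2: change of measure.* Fix $S\subseteq[n]$. For each pair $ij$ meeting $S$, take the log-likelihood ratio of $A_{ij}$ under $Q_{x_ix_j}$ against the reference probability for the groups of $x_i$ and $x_j$. Let $Z_S$ be the sum of these ratios, and let $J_S=\mathbb E[Z_S\mid x]$. Let $F_S$ be the event that $\hat x_i=x_i\ne y_i$ for all $i\in S$. We claim that
$$\mathbb E[\mathbf 1_{F_S}e^{-Z_S}]\le\big(M/(K-1)\big)^{|S|}.\tag{3}$$
The left side is the probability of $F_S$ when the pairs meeting $S$ use the reference probabilities. Condition on $y$, on the labels outside $S$, and on $x_i\ne y_i$ for all $i\in S$. Each value of $x_S$ then has probability at most $(K-1)^{-|S|}$. The law of $\hat x$ depends on $x_S$ only through its vector of groups. For each of the $M^{|S|}$ such vectors, the success probabilities of the compatible values of $x_S$ sum to at most 1. This proves (3).

*Step 3: the successful set.* Let $\hat S=\{i:\hat x_i=x_i\ne y_i\}$ and $\bar\rho=\mathbb E|\hat S|/n$, so that $\bar\rho\ge\rho$. Summing (3) and Lemma 2 over all $S$ gives
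$$\mathbb E\exp\Big(|\hat S|\log\tfrac{K-1}M-Z_{\hat S}\Big)\le2^n,\qquad\mathbb E\exp\Big(\lambda Z_{\hat S}-\lambda(1+\lambda)4^\lambda J_{\hat S}\Big)\le2^n.$$
By Jensen's inequality,
$$\bar\rho\log\tfrac{K-1}M\le(1+\lambda)4^\lambda\,\frac{\mathbb EJ_{\hat S}}n+(1+\lambda^{-1})\log2.$$
At most $n|S|-|S|^2/2$ pairs meet $S$, and this bound is concave in $|S|$. The expected number of pairs whose labels share a group is at most $n^2/M$. Therefore
$$\mathbb EJ_{\hat S}/n\le nD'(\bar\rho-\bar\rho^2/2)+32nD/M.$$
Taking $\lambda=R^{-1/2}$ yields $\bar\rho R\le\frac18nD\,\bar\rho(2-\bar\rho)+O(\sqrt R)$. Divide by $\bar\rho$ and use $\bar\rho\ge\rho$. □

**Discussion.** Under (2), $\delta$-recovery gives $\rho\ge1-\delta-\theta-o(1)$. It therefore requires
$$nD\ge(8-o(1))R/(1+\theta+\delta).\tag{4}$$
In particular, when $nD\le4\log K$, no algorithm beats copying the labels by a constant margin. This includes Label Propagation. By contrast, the leading coefficient in (1) tends to zero with the target accuracy.

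## 5 Failure of Partial & Exact Recovery

We first bound the error at one node. The proof adapts the list argument of [Shannon et al., 1967]. Lemma 1 makes it uniform over admissible matrices.

**Lemma 3.** *Suppose $K\to\infty$, $R=O(C)$, $C\le n$ and $nD'\le C$. Consider $K-1$ or $K$ equally likely hypotheses $P_k=\bigotimes_j\mathrm{Bern}(z_j(u_{kj}))$ on at most $n$ coordinates, where each $z_j$ is as in Lemma 1. Every test errs with probability at least $\exp(-\Phi(C,R)-o(C))$, uniformly over such families.*

*Proof.* Pad to $n$ coordinates with uninformative ones. Fix an integer $L\ge1$ and $\zeta\in(0,1)$. Split the coordinates into the first $n_1=\lfloor n\min\{1,4R/C\}\rfloor$ and the remaining $n_2$. Put $C_i=Cn_i/n$.

*The second part.* Among any $L+1$ hypotheses, averaging over pairs gives two, $k$ and $l$, with $\sum_{j>n_1}(u_{kj}-u_{lj})^2\le2(1+1/L)n_2$.

We define a product measure $V$ on the second part. Let $z\le z'$ be the parameters of these two hypotheses at coordinate $j$. If $z'\le e^9z$, give $V$ the parameter $z_j((u_{kj}+u_{lj})/2)$. Otherwise give it the parameter $z$, and note that then
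$$\mathrm{kl}(z\|z')\le2z'\le\tfrac14\mathrm{kl}(z'\|z).$$
In both cases, this coordinate of $V$ has divergence at most $D'(u_{kj}-u_{lj})^2/4$ from each hypothesis, and likelihood ratio at most $e^9$. The two total divergences are thus at most $(1+1/L)C_2/2$. By Lemma 2, the log-likelihood ratios have variance $O(C)$.

Under $V$, any test rejects one of $k,l$ with probability at least $1/2$. By Chebyshev's inequality and a change of measure, its error under that hypothesis is at least
$$\beta:=\tfrac14\exp\big(-(1+1/L)C_2/2-O(\sqrt C)\big).$$

*The first part.* Fix a test on all coordinates. For an outcome $\omega$ of the first part, let $\mathcal L(\omega)$ be the set of hypotheses whose conditional error given $\omega$ is below $\beta$. We have just shown that $|\mathcal L(\omega)|\le L$. The average error is at least $\beta\pi$, where $\pi$ is the average of $P_k(k\notin\mathcal L)$.

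Put $t=\min\{1,\sqrt{(1-\zeta)R/C_1}\}$. On the first part, let $V_k=\bigotimes_j\mathrm{Bern}(z_j(tu_{kj}))$ and $V_0=\bigotimes_j\mathrm{Bern}(z_j(0))$. By Lemmas 1 and 2, $\log(dV_k/dV_0)$ has mean at most $(1-\zeta)R$ and variance $O(R)$ under $V_k$. The average of $V_k(k\in\mathcal L)$ is therefore at most
$$o(1)+e^{(1-\zeta/2)R}L/(K-1)=o(1).$$
On the other hand, $\mathrm{KL}(V_k\|P_k)\le(1-t)^2C_1$ on these coordinates. Data processing for the joint law of $(k,\omega)$ gives
$$(1-o(1))\log(1/\pi)\le\big(\sqrt{C_1}-\sqrt{(1-\zeta)R}\big)_+^2+\log2.$$
Finally, $(\sqrt{C_1}-\sqrt R)_+^2+C_2/2=\Phi(C,R)+O(1)$. Let $\zeta\to0$ and $L\to\infty$. □

*Proof of Theorem 1(a).* Suppose that $\delta$-recovery holds with $nD\le4(1-\eta)C^*$ along a subsequence, for a fixed $\eta\in(0,1)$. By (4), eventually $C^*=\Psi\ge2R/(2-\gamma)$. This forces $R=O(E)$.

Put $C=(1-\eta/2)\Psi$. Then $C=O(E)$, and $nD'\le C$ for large $n$ because $D\to0$. By monotonicity and homogeneity, $\Phi(C,R)\le(1-\eta/2)E$.

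Fix a set $U$ of $\lfloor n/C^2\rfloor$ nodes. Let $\mathcal G$ consist of $y$, the labels outside $U$, the indicators of $y_i=x_i$, and all edge indicators except those inside $U$. Given $\mathcal G$, the labels in $U$ are independent. Draw an independent copy $x_i'$ from the posterior of each, and let $W=\{i\in U:x_i'\ne x_i\}$.

Given the labels outside $U$, the events $\{i\in W\}$ are independent. With probability $1-\theta$ we have $y_i\ne x_i$, and $x_i'$ is then a randomised test among $K-1$ or $K$ equally likely hypotheses. Lemma 3 applies, because the entries of each column of $Q$ lie in an interval of the kind in Lemma 1. The conditional mean of $|W|$ is thus at least
$$|U|(1-\theta)e^{-(1-\eta/2)E-o(C)}\ge\delta n\,e^{\eta E/4}.$$
Since $\delta n\ge1$ and $E\to\infty$, w.h.p. $|W|\ge4\delta n$.

Now reveal $\mathcal G$ and all the unordered pairs $\{x_i,x_i'\}$. The labels in $W$ are then independent, each uniform on two values. Even given all other labels, the two values of $x_i$ induce laws on the edges inside $U$ whose divergence is at most $4D'|U|\le4/C$. By Pinsker's inequality, each node of $W$ is misclassified with conditional probability at least $1/2-o(1)$. Hence at least $|W|/4$ nodes are misclassified with probability at least $1/3-o(1)$. This contradicts $\delta$-recovery. □

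## 6 Matrices That Attain the Bounds

Fix $\eta>0$ and put $C=(1+\eta)C^*$. All our matrices have the form
$$Q_{kl}=\frac{d+\Delta\sigma_{kl}}n,\qquad d=C^2,\qquad\Delta=\sqrt{2dC},$$
where $\sigma$ is symmetric, $|\sigma_{kl}|\le1$ and $\sigma_{kk}=1$. For large $n$ they are admissible, and
$$nD\le(2+o(1))\Delta^2/d=(4+o(1))C.$$
As $\eta$ is arbitrary, it suffices to choose $\sigma$ and an estimator that achieve $\delta$-recovery.

### 6.1 A Tail Bound

**Lemma 4.** *Let $A_e\sim\mathrm{Bern}((d+\Delta\sigma_e)/n)$ be $m$ independent variables, and let $f_e=O(1)$. Then $T=\Delta^{-1}\sum_e(A_e-d/n)f_e$ satisfies*
$$\log\mathbb Ee^{2CT}\le\frac Cn\sum_e(2\sigma_ef_e+f_e^2)+O\Big(\frac mn\sqrt C\Big).$$

*Proof.* Put $t=2C/\Delta=\sqrt{2/C}$. The contribution of $e$ is at most $[(d+\Delta\sigma_e)(e^{tf_e}-1)-dtf_e]/n$. Expand the exponential, using $\Delta t=2C$, $dt^2=2C$ and $\Delta t^2+dt^3=O(\sqrt C)$. □

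Call $\xi_j=(x_j,y_j)$ the *type* of node $j$. For functions of a type, write $\langle f,f'\rangle=\mathbb Ef(\xi)f'(\xi)$. We regard the row $\sigma_k$ as the function $(l,y)\mapsto\sigma_{kl}$.

We will use polynomially many bounded functions of a type. By Hoeffding's inequality, w.h.p. the empirical means of these functions and of their pairwise products are all within $n^{-1/3}$ of their expectations. Once $\sigma$ is chosen, we condition on types with this property. Define
$$T_i(f)=\Delta^{-1}\Big(\sum_jA_{ij}f(\xi_j)-d\,\langle f,1\rangle\Big).$$
For $t>0$ with $t/\|f\|^2$ bounded, Lemma 4 applied to $\pm tf/\|f\|^2$ gives
$$\Pr\big(|T_i(f)-\langle\sigma_{x_i},f\rangle|\ge t\big)\le\exp\big(-Ct^2/\|f\|^2+O(\sqrt C)\big).\tag{5}$$

### 6.2 A Layered Matrix & Fixed Accuracy

We split each label into digits that are decoded one after another, in the spirit of rate splitting [Rimoldi and Urbanke, 1996] and block Markov coding [Cover and El Gamal, 1979]. The construction has two further tasks. Decoding must start without any known labels. Also, a pair with a correctly revealed endpoint must serve the other endpoint, although $Q$ cannot depend on which nodes are revealed.

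**Proposition 1.** *Fix $g\in(0,1]$ with $\liminf\,(C/R)\big(1-g(1-\theta)/2\big)>1$. For a suitable $\sigma$, a polynomial-time algorithm with a constant number of rounds makes at most $((1-g)(1-\theta)+o(1))n$ mistakes w.h.p.*

*Proof.* Fix a large odd integer $L$, and round $g$ up to a multiple of $1/L$. For large $L$ this preserves the hypothesis. Put
$$w=\frac{L-1}{L^2}\Big(1-\frac{g(1-\theta)}2\Big),\qquad N=\min\{K^{1/3},\,e^{(1-1/L)wC}\}.$$
For large $L$ and $n$, the hypothesis gives $N^{L-2}\ge K$.

*Digits and slots.* Choose primes $N_0\in[R^{1/5},2R^{1/5}]$ and $N_1\in[R^2,2R^2]$, and distinct primes $N_2,\dots,N_L\in[N,2^LN]$. The *digits* of a class $k$ are $k_a=k\bmod N_a$. Its *slot* is $k\bmod L^3$, read as a triple $s\in\{0,\dots,L-1\}^3$. A slot, and any node in it, is *favoured* if $s_1<gL$.

By the Chinese remainder theorem, the digits $k_2,\dots,k_{L-1}$ determine $k$. By the same theorem, for a uniform class the joint law of the slot and any two digits is within $K^{-1/4}$ of uniform in total variation.

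*Schedule.* Two slots $s,s'$ with $s_3=s_3'$ form a *silent* pair. Otherwise, say that $s$ *leads* if $(s_3-s_3')\bmod L\le(L-1)/2$. Exactly one of the two leads. Put $r=(s_2+s_2')\bmod L$.

- If $r=0$, or if both slots are favoured, the leader *exposes* digit $r+1$ and the other slot exposes digit $r$.
- If $r\ge1$ and exactly one slot is favoured, that slot exposes digit $r+1$ and the other exposes digit 1.
- In the remaining case the pair is silent.

Thus the two exposed indices are either $\{0,1\}$, or distinct and both positive.

*Code tables.* For each such pair of indices choose $H^{ab}\in[-1,1]^{N_a\times N_b}$, with $H^{ba}=(H^{ab})^\top$, so that:

- (H1) every row sums to zero;
- (H2) for each $b$, the rows of all the tables $H^{ab}$ are orthonormal under the uniform measure, up to a uniform error $o(1)$ in each inner product.

To see that such tables exist, start with independent signs. There are $e^{o(N_b)}$ rows of length $N_b$, so w.h.p. all row means and all inner products of distinct rows are $o(1)$. Centre the rows and columns of each table, then rescale by $1-o(1)$.

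*The matrix.* Let $\psi_k\in[-1,1]$ be an injective function of the pair (slot of $k$, $k_0$), with distinct values at least $1/(L^3N_0)$ apart. Put $\kappa=1/\log R$. For classes $k\ne l$ whose slots expose digits $a$ and $b$, set
$$\sigma_{kl}=(1-2\kappa)H^{ab}(k_a,l_b)+\kappa(\psi_k+\psi_l).$$
For a silent pair, omit the first term.

*Round 0.* By (H1),
$$\langle\sigma_k,1\rangle=\kappa(\psi_k+\mathbb E\psi)+O(K^{-1/4}).$$
Each node computes $T_i(1)$ from its degree and rounds it to the nearest value of $\kappa(\psi_k+\mathbb E\psi)$. This gives an estimate of its slot and digit 0. The gaps between these values are much larger than $R^{-2/9}$.

Call a type $(l,y)$ *trusted* if $y\ne\bot$ and $y\equiv l\pmod{N_0}$. After round 0, a node can check this for itself. Correctly revealed types are trusted, and the other trusted types have total probability $o(1)$.

*Rounds $a=1,\dots,L-1$.* All nodes take part in round 1. Only favoured nodes take part in later rounds. Consider a participating node $i$ of class $k$ and slot $s$. For each candidate value $m$ of digit $a$, define a function of a neighbour's type $(l,y)$ as follows. If $s$ exposes digit $a$ to the slot of $l$, which exposes digit $b$ in return, put
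$$f_m(l,y)=\begin{cases}H^{ab}(m,l_b),&b<a,\\H^{ab}(m,\,y\bmod N_b),&b>a\text{ and }(l,y)\text{ is trusted}.\end{cases}$$
In all other cases put $f_m=0$. Unfavoured slots expose only digits 0 and 1, so $f_m$ depends only on the neighbour's observation and on what it decodes in earlier rounds. Node $i$ uses its neighbours' estimates to choose the $m$ that maximises $T_i(f_m)$.

By (H2), uniformly in $k$ and $m$,
$$\|f_m\|^2=w_a+o(1),\qquad\langle\sigma_k,f_m\rangle=w_a\mathbf 1_{m=k_a}+o(1).$$
Here $w_1$ depends on the slot and is at least $(L-1)/(2L^2)$. For $2\le a\le L-1$,
$$w_a=\frac{L-1}{L^2}\Big((1-g)+\frac g2+\frac{g\theta}2\Big)=w.$$
The three terms come from unfavoured partners, favoured partners that $i$ leads, and correctly revealed favoured partners that lead $i$.

At the end, a favoured node outputs the class determined by its digits. An unfavoured node outputs $y_i$. When either output is undefined, the node outputs an arbitrary class.

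*Analysis.* Evaluate all statistics with the true types. Call a node $i$ of class $k$ *bad* if one of the following holds:

- $|T_i(1)-\langle\sigma_k,1\rangle|>R^{-2/9}$;
- in one of its rounds, $T_i(f_{k_a})<(1-\frac1{8L})w_a$;
- in one of its rounds, $T_i(f_m)>(1-\frac1{4L})w_a$ for some $m\ne k_a$.

By (5) and $R\le C$, the first event has probability at most $\exp(-C^{5/9}+O(\sqrt C))$. The second has probability $e^{-\Omega(C)}$. In each round, the third has probability at most
$$N_a\exp\big(-(1-\tfrac1{2L})w_aC+o(C)\big)=e^{-\Omega(C)}.$$
So a node is bad with probability at most $e^{-\sqrt C}$.

By induction on the rounds, a node with no bad node within distance $L$ decodes correctly in all its rounds. The size of a ball of radius $L$ has second moment $O(d^{2L})$, by comparison with a branching process with $\mathrm{Bin}(n,2d/n)$ offspring. By Cauchy–Schwarz, the expected number of nodes within distance $L$ of a bad node is
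$$O(nd^Le^{-\sqrt C/2})=o(n).$$
Every other mistake occurs at an unfavoured node with $y_i\ne x_i$. There are $((1-g)(1-\theta)+o(1))n$ such nodes. □

*Proof of Theorem 1(b),(c) when $\delta$ has a positive limit.* Denote the limit by $\delta_0$, and take $g$ slightly larger than $1-\delta_0/(1-\theta)$. Then $(1-g)(1-\theta)<\delta_0$, while $1-g(1-\theta)/2$ is as close as we like to $(1+\theta+\delta_0)/2$. Since $C\ge(1+\eta)2R/(1+\theta+\delta)$, Proposition 1 applies. □

### 6.3 Refinement & 100% Accuracy

We use the leave-one-out refinement scheme of [Gao et al., 2017]. Suppose that for each $i$ we have a labelling $x^{(i)}$ computed without the pairs containing $i$. Suppose also that, for some deterministic sequence $\nu\to0$,
$$\text{w.h.p., every }x^{(i)}\text{ has at most }\nu n\text{ mistakes.}\tag{6}$$
Let $\hat x_i$ be the class $l$ that maximises
$$\hat T_l=\Delta^{-1}\sum_{j\ne i}(A_{ij}-d/n)\,\sigma_{l,x_j^{(i)}}.$$

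Write $k=x_i$. Condition on the pairs not containing $i$, and suppose that $x^{(i)}$ has at most $\nu n$ mistakes. For bounded $s,t$ and $f=s\sigma_l+t\sigma_k$, Lemma 4 gives
$$\log\mathbb Ee^{2C(s\hat T_l+t\hat T_k)}\le C\big(2\langle\sigma_k,f\rangle+\|f\|^2\big)+o(C).\tag{7}$$
If all rows have the same norm up to $o(1)$, the choice $s=-t=1/2$ gives
$$\Pr(\hat T_l\ge\hat T_k)\le\exp\Big(-\frac C2\big(\|\sigma_k\|^2-\langle\sigma_k,\sigma_l\rangle\big)+o(C)\Big).\tag{8}$$
By (6) and Markov's inequality, $\delta$-recovery follows once the conditional error probability at each node is uniformly $o(\delta)$.

*Proof of Theorem 1(b),(c) when $\delta\le1/K$.* Here $C\ge2(1+\eta)(R+E)\ge4R$, so Proposition 1 applies with $g=1$. Let $x^{(i)}$ be the output of its algorithm after node $i$ is deleted.

A deletion changes each true-type statistic by at most $1/\Delta$, which is much smaller than the decoding margins of a node that is not bad. Hence, in all these runs, mistakes occur only within distance $L$ of a bad node of the full graph. This proves (6).

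We have $\|\sigma_k\|^2=1-1/L+o(1)$. For $l\ne k$, compute $\langle\sigma_k,\sigma_l\rangle$ by conditioning on the partner's slot. If that slot exposes different digits to $k$ and to $l$, its contribution is $o(1)$, by (H1) and near-independence of digits. If it exposes the same digit to both, (H2) makes its contribution $o(1)$ unless $k$ and $l$ expose the same digit $a$ and $k_a=l_a$. A class exposes any given digit to at most a fraction $1/L$ of the slots. So if $k$ and $l$ agree in exactly $j$ of the digits $2,\dots,L$, then
$$\langle\sigma_k,\sigma_l\rangle\le(j+2)/L+o(1).$$

There are at most $2^LKN^{-j}$ such classes $l$, and there are none unless $N^j<K$. If $N=K^{1/3}$, this means $j\le2$. Otherwise $\log N\ge C/(2L)-C/L^2$. In both cases $N^{-j}e^{Cj/(2L)}\le e^{C/L}$. Summing (8) over $l$ bounds the error at a node by
$$\exp(R-C/2+3C/L+o(C)).$$
For large $L$ this is $o(\delta)$. The procedure makes $n$ runs of a polynomial-time algorithm, followed by the refinement step. □

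### 6.4 A Random Matrix & the Remaining Error Rates

Now let $\delta\to0$. For large $n$ we have $C\ge(1+\eta/2)\,2R/(1+\theta)$. We use a random sign matrix and a first-moment argument, analogous to the analysis of maximum likelihood in graph matching [Wu et al., 2022]. For a labelling $x'$, let $S(x')=\{i:x_i'\ne x_i\}$.

**Lemma 5.** *There are symmetric sign matrices $\sigma$ with unit diagonal such that $\langle\sigma_k,\sigma_l\rangle=o(1)$ uniformly for $k\ne l$ and, w.h.p. over $x$,*
$$\max_{x'}\Big|\sum_{ij\text{ meeting }S(x')}\sigma_{x_ix_j}\sigma_{x_i'x_j'}\Big|=o(n^2).\tag{9}$$

*Proof.* Take independent uniform signs above the diagonal. The first property holds w.h.p. by Hoeffding's inequality.

Split the nodes into blocks of size $m=\lfloor K^{1/4}\rfloor$ and a smaller remainder. Only $o(n^2)$ pairs lie within a block or meet the remainder. Fix two blocks $I,I'$. With probability $1-o(1)$, their $2m$ true labels are distinct. Condition on such labels, and fix $x'$ on $I\cup I'$.

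The terms from $I\times I'$ have the form $\sigma_e\sigma_{e'}$, where $e=\{x_i,x_j\}$ and $e'=\{x_i',x_j'\}$. The pairs $e$ are distinct. If $ij$ meets $S(x')$ and $e=e'$, then $x_i'=x_j$. This happens for at most $m$ terms, which we discard.

The graph joining each remaining $e$ to its $e'$ has out-degree at most one and no loops, so it is 3-colourable. Within one colour class, the terms are independent uniform signs once we condition on the entries of $\sigma$ outside that class. The sum therefore exceeds $4m^{7/4}$ in absolute value with probability at most $6e^{-m^{3/2}/2}$.

A union bound over the $K^{2m}$ choices of $x'$ shows that the expected maximum for this pair of blocks is $o(m^2)$. Sum over pairs of blocks, and apply Markov's inequality first to $\sigma$ and then to $x$. □

*Proof of Theorem 1(b) when $\delta\to0$.* Take $\sigma$ from Lemma 5, and condition also on (9).

*Initial labellings.* Let $\mathcal X$ be the set of labellings that agree with $y$ on at least $\theta n-n^{2/3}$ nodes. It contains $x$. Maximise over $\mathcal X$ the score
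$$F(x')=\Delta^{-1}\sum_{i<j}(A_{ij}-d/n)\sigma_{x_i'x_j'}.$$
Suppose that $S=S(x')$ has size $sn$, and put $\mu=s-s^2/2$. Then $\mu n^2+O(n)$ pairs meet $S$. Let $F_S$ be the score restricted to those pairs, so that $F(x')\ge F(x)$ exactly when $F_S(x')\ge F_S(x)$. For fixed $\zeta\in(0,1)$, Lemma 4 and (9) give
$$\Pr\big(F_S(x)\le(1-\zeta)\mu n\big)\le e^{-\zeta^2C\mu n+o(Cn)},$$
$$\Pr\big(F_S(x')\ge(1-\zeta)\mu n\big)\le e^{-(1-\zeta)^2C\mu n+o(Cn)}.$$
The first event depends only on $S$, for which there are at most $2^n$ choices.

For the second event, we count the labellings $x'\in\mathcal X$ with $|S(x')|=sn$. Each $x_i'$ equals $x_i$, equals $y_i$, or is neither. The last case occurs at most $n\min\{s,1-\theta\}+n^{2/3}$ times. Since $\mu\ge\frac{1+\theta}2\min\{s,1-\theta\}$, the count is at most
$$3^nK^{n\min\{s,1-\theta\}+n^{2/3}}\le\exp\Big(\frac{C\mu n}{1+\eta/2}+o(Cn)\Big).$$
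Choose $\zeta$ with $(1-\zeta)^2(1+\eta/2)>1$. For each fixed $s_0>0$, the maximiser then has at least $s_0n$ mistakes with probability $e^{-\Omega(Cn)}$.

Omitting the pairs that contain a given node changes the pair counts and the sum in (9) by $O(n)$, so the same bound holds. A union bound over the omitted node, with $s_0\to0$ slowly, proves (6).

*Refinement.* If $C\ge4R$, then (8) bounds the error at a node by $e^{R-C/2+o(C)}$.

If $C<4R$, put $\tau=\sqrt{R/C}\in(1/2,1)$. Applying (7) with $(s,t)=(0,\tau-1)$ gives
$$\Pr(\hat T_k<\tau)\le e^{-C(1-\tau)^2+o(C)}.$$
The event $\hat T_l\ge\hat T_k\ge\tau$ implies $\tau\hat T_l+(\tau-1)\hat T_k\ge\tau(2\tau-1)$. Applying (7) with $(s,t)=(\tau,\tau-1)$ therefore gives
$$\Pr(\hat T_l\ge\hat T_k\ge\tau)\le e^{-C(1-\tau)^2-R+o(C)}.$$
Sum this over $l\ne k$. In both cases, the error at a node is at most $e^{-\Phi(C,R)+o(C)}$.

Since $C\ge(1+\eta)\Psi\ge(1+\eta)R$, we have both $\Phi(C,R)\ge(1+\eta)E$ and $\Phi(C,R)=\Omega(C)$. Hence $\Phi(C,R)-E=\Omega(C)$, and the error is $o(\delta)$. □

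For a general sequence $\delta$, every subsequence has a further subsequence on which $\delta$ converges, and §6.2 or §6.4 applies to it. The best success probability under the constraint in (b) therefore tends to 1. This completes the proof of Theorem 1.

**Corollary 1 (Best attainable accuracy).** *Fix $\beta>0$ and $\epsilon,\alpha$ with $\theta<1$, and let $K\to\infty$ with $K\le n$. The supremum of the expected accuracy, over all estimators and all admissible $Q$ with $nD\le\beta\log K$, converges to*
$$\min\Big\{1,\ \theta+\Big(2-\frac8\beta\Big)_+\Big\}.$$

*Proof.* Theorem 2 gives the upper bound. Copying the labels attains $\theta$. By Theorem 1(b), accuracy $1-\delta$ is attainable for every fixed $\delta\in(0,1-\theta)$ with $8/(1+\theta+\delta)<\beta$. □

**Discussion.** The graph first becomes useful at $nD=4\log K$, whatever the volume and quality of the labels. The best accuracy then rises continuously and reaches 1 at $nD=8\log K/(1+\theta)$. Volume and quality enter only through the product $\epsilon(1-\alpha)$, so to first order a wrong label costs the same as a missing one.

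## 7 Conclusion

For many classes and edge probabilities at most $1/2$, we have found the strongest first-order failure guarantee that can be expressed through the divergence of [Saha et al., 2020]. One formula covers fixed accuracy, partial recovery and exact recovery. The lower bounds hold for all algorithms, while the matching upper bounds use matrices and decoders designed together. Three questions remain open: the optimal constants for fixed $K$, the thresholds when entries may approach 1, and whether polynomial time suffices throughout the range $1/K<\delta=o(1)$.

## References

[Abbe and Sandon, 2015] E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015.

[Abbe et al., 2016] E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 62, 2016.

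[Asadi et al., 2026] A. R. Asadi, A. Davoodi, R. Javadi and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

[Banks et al., 2016] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

[Chen et al., 2016] Y. Chen, C. Suh and A. J. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Inf. Theory*, 62, 2016.

[Chin et al., 2025] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.

[Cover and El Gamal, 1979] T. Cover and A. El Gamal. Capacity theorems for the relay channel. *IEEE Trans. Inf. Theory*, 25, 1979.

[Gallager, 1968] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[Gao et al., 2017] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 18, 2017.

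[Ke and Honorio, 2018] C. Ke and J. Honorio. Information-theoretic limits for community detection in network models. In *NeurIPS*, 2018.

[Rimoldi and Urbanke, 1996] B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Trans. Inf. Theory*, 42, 1996.

[Saad and Nosratinia, 2018] H. Saad and A. Nosratinia. Community detection with side information: Exact recovery under the stochastic block model. *IEEE J. Sel. Top. Signal Process.*, 12, 2018.

[Saha et al., 2020] A. Saha, S. Sheshadri, S. Datta, N. Ganguly, D. Makhija and P. Patel. Understanding the success of graph-based semi-supervised learning using partially labelled stochastic block model. In *IJCAI*, pages 1345–1351, 2020.

[Shannon et al., 1967] C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I and II. *Information and Control*, 10, 1967.

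[Wu et al., 2022] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 68, 2022.

[Yamaguchi and Hayashi, 2017] Y. Yamaguchi and K. Hayashi. When does label propagation fail? A view from a network generative model. In *IJCAI*, 2017.

[Yun and Proutiere, 2016] S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. In *NeurIPS*, 2016.
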